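# Crossing-free regularizers for joint quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint quantile regression ties several quantile levels together through a convex regularizer and leaves the intercepts free. This preserves the quantile property and, in experiments, makes crossing rare. We ask whether such a regularizer can make crossing *impossible*, and we characterize those that do. Matrix-valued kernels are inadequate: smooth ones must produce parallel curves, and the others pay a price exponential in the input dimension. Nevertheless, every RKHS ball can be enlarged to a convex class on which a one-step estimator never crosses, has the exact quantile property, and generalizes at the dimension-free rate $O(1/\sqrt n)$. The real cost is computational. Under a standard lattice assumption, no class with these features can be fitted in polynomial time. A simple multi-step procedure recovers the main statistical guarantees.

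## 1 Introduction

A family of estimated conditional quantiles should meet two requirements. The curve of level $\tau$ should lie above a fraction $\tau$ of the observations, which is known as the *quantile property*. The curves should also be ordered. The two requirements interfere, because the first comes from optimizing the intercepts freely, whereas ordering constraints restrict the intercepts.

Sangnier, Fercoq and d'Alché-Buc [14] proposed to leave the ordering to the regularizer. They observed that any convex regularizer on vector-valued functions retains the quantile property when the intercepts are free. They chose the norm of a vector-valued Reproducing Kernel Hilbert Space (RKHS), proved a dimension-free generalization bound, and found few crossings in practice.

This paper asks how far their idea can go. *Can a convex regularizer, chosen before seeing the data, exclude crossing for every sample and at every input, while keeping the intercepts free and the generalization bound dimension-free?*

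The answer is yes, but not with an RKHS norm. Our contributions are: **i)** a characterization of the regularizers that exclude crossing, and two obstructions for kernels; **ii)** a construction that turns any RKHS ball into such a regularizer; **iii)** the main result, that this construction adds only $O(1/\sqrt n)$ to the Gaussian complexity; **iv)** a hardness theorem for all one-step solutions, and an efficient multi-step substitute.

## 2 Problem definition

### 2.1 Joint quantile regression

Let $\mathcal X$ be a set, $p\ge2$ and $0<\tau_1<\dots<\tau_p<1$. The pinball loss is $\ell_\tau(r)=\tau r+(-r)_+$. A prediction $z\in\mathbb R^p$ incurs the loss $L(y,z)=\sum_j\ell_{\tau_j}(y-z_j)$. We write $R(h)=\mathbb E L(Y,h(X))$ for the risk and $\hat R_n$ for its empirical version.

Put $v_j=e_{j+1}-e_j$ for $1\le j<p$. The *$j$-th gap* of $h:\mathcal X\to\mathbb R^p$ is $\langle v_j,h\rangle=h_{j+1}-h_j$, and $h$ is *non-crossing* if all its gaps are nonnegative on $\mathcal X$. The *oscillation* of $h$ is $\sup_{x,x'}\|h(x)-h(x')\|$, with the Euclidean norm. Vectors are identified with constant functions, and function spaces carry the topology of pointwise convergence.

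A *regularizer* is a convex map $\psi:(\mathbb R^p)^{\mathcal X}\to[0,\infty]$ such that $\psi(0)=0$ and $\psi(h+b)=\psi(h)$ for all $b\in\mathbb R^p$. We also require each sublevel set to be closed and to have uniformly bounded oscillation. Given a sample and $C>0$, the estimator solves

$$\underset{h}{\text{minimize}}\quad \psi(h)+C\sum_{i=1}^nL(y_i,h(x_i)).\tag{1}$$

By Tychonoff's theorem, bounding both $\psi(h)$ and one loss $L(y,h(x))$ defines a compact set, so minimizers exist. Optimality in the intercept gives the quantile property [14, 15]:

$$\#\{i:y_i<h_j(x_i)\}\le n\tau_j\le\#\{i:y_i\le h_j(x_i)\}.\tag{2}$$

Throughout, $K$ is a matrix-valued kernel with $\operatorname{tr}K(x,x)\le\kappa$, $K_x=K(\cdot,x)$, and $\mathcal F_c=\{f:\|f\|_K\le c\}$. The method of [14] corresponds to $\psi_K(h)=\frac12\inf\{\|f\|_K^2:h-f\text{ constant}\}$, whose sublevel sets are the classes $\mathcal F_c+\mathbb R^p$.

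### 2.2 Crossing-free regularizers

**Definition 2.1.** A regularizer is *crossing-free* if, for every finite sample in $\mathcal X\times\mathbb R$ and every $C>0$, Problem (1) has a non-crossing minimizer. A class is crossing-free if its $\{0,\infty\}$-valued indicator is a crossing-free regularizer.

Our negative results hold under this weak definition. For the regularizer we construct, *every* minimizer is non-crossing.

### 2.3 Related work

Ordering constraints can be imposed at the training points [15] or on a whole domain [1, 4]. They involve the intercepts, so (2) is no longer guaranteed. The same is true of rearrangement [6] and isotonic projection after fitting, although these never increase the pinball loss [9]. Ding, Gibbs and Tibshirani [8] reconcile calibration with ordering online, by combining offset updates with isotonic projection. Algorithm 1 below uses the same two ingredients.

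The closest result is due to Ghoshal and Chatterjee [10]. They prove that a submodular penalty, such as total variation, applied separately to each level, yields ordered fitted values. Their theorem is a sufficient condition for separable penalties and does not cover smooth kernel norms. We give a necessary and sufficient condition for coupled convex penalties, and a construction that starts from any kernel in any dimension.

Several of our tools are classical. The characterization is a complete-class argument in the manner of Wald [17]. The exponential lower bound uses the orthogonality argument that separates kernels from neural networks [2, 18]. The hardness proof adapts the lattice-based approach to ReLU regression of [7]. Finally, iterated convex hulls are familiar from deep networks [3, 11, 12]. The usual layer-by-layer estimates grow with depth, whereas we face unlimited depth, unbounded shifts and a nonlinearity that couples the outputs.

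## 3 Regularization against crossing

### 3.1 Characterization

**Theorem 3.1** (Characterization). *A regularizer $\psi$ is crossing-free if and only if every $h$ with $\psi(h)<\infty$ admits a non-crossing $h'$ such that*

$$\psi(h')\le\psi(h)\quad\text{and}\quad L(y,h'(x))\le L(y,h(x))\ \text{ for all }(x,y).\tag{3}$$

*In that case, if $g$ is the $j$-th gap of $h$ and $t\in\mathbb R$, then $\max(g,t)$ is the $j$-th gap of some $h''$ with $\psi(h'')\le\psi(h)$.*

*Sketch of proof (full derivation in Appendix A.1).* If (3) fails, a separating hyperplane provides a sample on which $h$ beats all non-crossing functions. Moreover, (3) forces $h'=h$ wherever $h$ is ordered. Applying it after many small shifts of the intercept truncates the gap. □

### 3.2 Matrix-valued kernels

**Corollary 3.2** (Kernels). *Assume that $\psi_K$ is crossing-free.*

*(i) If $\mathcal X\subset\mathbb R^d$ is open and connected and all functions of the RKHS are differentiable, then all their gaps are constant.*

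*(ii) Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and fix $j$. If every $\langle w,\cdot\rangle$ with $\|w\|\le1$ is the $j$-th gap of a member of $\mathcal F_c+\mathbb R^p$, then $c^2\kappa\ge(2^d-1)/(8d^4)$.*

The proof is in Appendix A.2. The kernel used in [14] is $k(x,x')B$, with $k$ Gaussian and $B_{jl}=e^{-\gamma(\tau_j-\tau_l)^2}$. By (i), however small $\gamma>0$ is, there are a sample and a value of $C$ for which every minimizer crosses.

Part (ii) shows that a rough kernel is no remedy. The quantity $c^2\kappa$ governs the generalization bound of [14], and it becomes exponential even when the spread is linear in $x$. The linear kernel represents the same gaps with $c^2\kappa=p/2$.

### 3.3 Pooling hull

Define the *pooling* map

$$P_jz=z+\tfrac12(z_j-z_{j+1})_+\,v_j.$$

It replaces coordinates $j$ and $j+1$ by their mean when they are out of order. It is the Euclidean projection onto the half-space $\{\langle v_j,z\rangle\ge0\}$.

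**Definition 3.3.** The *pooling hull* $\mathcal P(\mathcal F)$ of a class $\mathcal F$ is the smallest closed convex set that contains $\mathcal F$ and is stable under $h\mapsto h+b$ and $h\mapsto P_j\circ h$, for all $b$ and $j$.

For $p=2$, Theorem 3.1 shows that any crossing-free class containing $\mathcal F$ must realize all the gaps of $\mathcal P(\mathcal F)$.

Let $\mathcal H_c=\mathcal P(\mathcal F_c)$. Assume from now on that $\mathcal X$ is separable for the pseudo-metric $\|K_x-K_{x'}\|_{\rm op}$, as it is for any continuous kernel on $\mathbb R^d$. Fix a probability $\nu$ on a countable dense subset, giving positive mass to each of its points, and set

$$\psi^\star(h)=\begin{cases}\frac12\iint\|h(x)-h(x')\|^2\,d\nu(x)\,d\nu(x')&\text{if }h\in\mathcal H_c,\\ \infty&\text{otherwise.}\end{cases}$$

The variance term serves to rule out crossing minimizers that differ from good ones only away from the sample.

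**Theorem 3.4** (Non-crossing). *The map $\psi^\star$ is a regularizer. For every sample and every $C>0$, every minimizer $\hat h$ of (1) with $\psi=\psi^\star$ is non-crossing on all of $\mathcal X$ and satisfies (2).*

*Sketch of proof (full derivation in Appendix A.3).* Pooling a crossing function strictly decreases either the loss or the variance, and increases neither. □

## 4 Theoretical analysis

Theorem 3.4 is useful only if the hull is small. This is not evident, since shifting, pooling and averaging can be nested without limit, and each shift can be adapted to the noise.

For $x_1,\dots,x_n\in\mathcal X$ and independent standard Gaussian vectors $\xi_i\in\mathbb R^p$, define the centered Gaussian complexity

$$G_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\langle\xi_i,f(x_i)-\bar f\rangle,\qquad \bar f=\frac1n\sum_if(x_i).$$

The next result does not require a kernel.

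**Theorem 4.1** (Complexity of the hull). *Let $\mathcal F$ be a nonempty class whose members have oscillation at most $\rho$, and whose $j$-th gaps have oscillation at most $\rho_j$. Put $T=\sum_{j<p}j(p-j)\rho_j$. Then, for all $x_1,\dots,x_n$,*

$$G_n(\mathcal P(\mathcal F))\le G_n(\mathcal F)+\frac{2\rho+10\,T\sqrt{\log p}}{\sqrt n}.$$

*Sketch of proof (full derivation in Appendix A.4).* Up to constants, the hull is generated by averaging and by moving two adjacent curves toward each other, stopping where they touch. A move of length $s$ costs $O(s\sqrt{\log p/n})$ in complexity, so total length matters rather than depth. A potential function bounds the *average* total length along the branches of a construction by $T$. Branches longer than $2T$ therefore carry at most half of the weight. Cutting them gives an inequality for the complexity in terms of itself, which can be solved. □

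For $\mathcal F_c$ one can take $\rho=2c\sqrt\kappa$ and $T\le p^3c\sqrt\kappa/2$. For the kernel of [14], one can take $\rho_j=2c\sqrt{2\gamma}\,(\tau_{j+1}-\tau_j)$, whence $T\le cp^2\sqrt{\gamma/2}$.

**Theorem 4.2** (Generalization and quantile deviation). *Let the sample be iid with $|Y|\le a$, and let $\hat h$ be as in Theorem 3.4. Put*

$$m=a+2c\sqrt\kappa,\qquad\Lambda=\sqrt{2\pi}\,\big(5c\sqrt\kappa+10T\sqrt{\log p}+pm\big).$$

*With probability at least $1-\delta$,*

$$R(\hat h)\le\inf_{h\in\mathcal H_c}R(h)+2\Lambda\sqrt{\frac pn}+2p(a+m)\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{2c^2\kappa}{Cn}.\tag{4}$$

*For each $j$ and $\epsilon>0$, with probability at least $1-\delta$,*

$$\mathbb P\big(Y\le\hat h_j(X)-\epsilon\big)-\Delta\le\tau_j\le\mathbb P\big(Y<\hat h_j(X)+\epsilon\big)+\Delta,\tag{5}$$

*where $(X,Y)$ is a fresh observation and $\Delta=\frac{\Lambda}{\epsilon\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}}$.*

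*Sketch of proof (full derivation in Appendix A.5).* Property (2) bounds the intercept. Theorem 4.1 then combines with the usual concentration inequality. □

Since $\mathcal H_c\supset\mathcal F_c+\mathbb R^p$, the estimator competes with every hypothesis of [14]. Both bounds have the same order in $n$ as theirs, and neither involves the input dimension. The dependence on $p$ is worse, though polynomial.

## 5 Optimization algorithm

The estimator of Theorem 3.4 solves a convex problem, but its feasible set is implicit. The next theorem shows that a different choice of class would not make the problem tractable.

We use the *continuous learning with errors* problem (CLWE). One receives iid pairs $(U,\Theta)$, where $U\in\mathbb R^d$ has density $e^{-\pi\|u\|^2}$. Under the null hypothesis, $\Theta$ is uniform on $[0,1)$ and independent of $U$. Under the alternative, $\Theta=2\sqrt d\langle w,U\rangle+e \bmod 1$, for a hidden unit vector $w$ and independent noise $e\sim\mathcal N(0,1/(8\pi))$. Bruna et al. [5] proved that a polynomial-time test would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors.

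**Theorem 5.1** (Hardness). *Fix rational levels, an index $j$ and an integer-valued polynomial $A=A(d)\ge1$. For each $d$, let $\mathcal H^{(d)}$ be a crossing-free class on the unit ball of $\mathbb R^d$ such that:*

*(a) every $\langle w,\cdot\rangle$ with $\|w\|=1$ is the $j$-th gap of a member;*

*(b) members have oscillation at most $A$, and $G_n(\mathcal H^{(d)})\le A/\sqrt n$ for all designs.*

*If $\min_{\mathcal H^{(d)}}\hat R_n$ can be approximated within $\eta$ in time polynomial in $(n,d,1/\eta)$, then CLWE can be solved in polynomial time.*

*Sketch of proof (full derivation in Appendix A.6).* By Theorem 3.1, the gaps include all the functions $\langle w,\cdot\rangle_+$. Risk minimization then yields a two-sample test that detects the hidden direction, and (b) controls its false alarms. □

By Theorems 3.1 and 4.1 and inequality (6) below, the pooling hull of the linear kernel satisfies these hypotheses.

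Efficiency can be recovered by giving up one-step estimation. Let $\Pi$ be the Euclidean projection onto ordered vectors.

**Algorithm 1** Alternating pooling and intercept fitting, with tolerance $\eta>0$.

1. Let $h$ minimize $\hat R_n$ over $\mathcal F_c+\mathbb R^p$.
2. Set $h\leftarrow\Pi\circ h$.
3. For each $j$, let $b_j$ be a $\tau_j$-quantile of the residuals $y_i-h_j(x_i)$.
4. If $\hat R_n(h)-\hat R_n(h+b)\le\eta$, return $h$. Otherwise set $h\leftarrow h+b$ and go to step 2.

Each pass costs $O(np)$ operations. A new input is handled by replaying the stored shifts. All iterates lie in $\mathcal H_c$, so the bounds do not deteriorate with the number of passes.

**Proposition 5.2.** *If $|Y|\le a$, Algorithm 1 stops after at most $1+pa/\eta$ passes and returns a non-crossing function. This function satisfies (4), with the infimum taken over $\mathcal F_c+\mathbb R^p$ and without the last term. It satisfies (5) with $\Delta+\eta/\epsilon$ in place of $\Delta$.*

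The proof is in Appendix A.5. The choice $\eta=n^{-1/2}$ preserves both rates, but the exact property (2) is no longer guaranteed.

## 6 Conclusion

A convex regularizer alone can exclude quantile crossing while retaining the quantile property and a dimension-free $O(1/\sqrt n)$ bound. To do so it must tolerate truncation of the gaps. This requirement is prohibitive for RKHS norms, statistically inexpensive for general convex classes, and computationally hard under a lattice assumption.

Our study is theoretical, and we have not optimized the constants. The best dependence on $p$ in Theorem 4.1 and the possibility of fast rates remain open.

## A Detailed proofs

Put $\tau_0=0$, $\tau_{p+1}=1$ and $\mu=\frac12\min_{0\le j\le p}(\tau_{j+1}-\tau_j)$.

### A.1 Characterization

**Lemma A.1.** *Suppose that $L(y,z')\le L(y,z)$ for all $y$, and let $z^\circ$ be ordered. Then $\mu\|z'-z^\circ\|_1\le\|z-z^\circ\|_1$.*

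*Proof.* Draw a uniform point of $[0,1]$, let $\tau_J$ be the nearest of $\tau_1,\dots,\tau_p$, and set $Y=z^\circ_J$. Then $\mathbb P(Y<z_j^\circ)\le\tau_j-\mu$ and $\mathbb P(Y\le z_j^\circ)\ge\tau_j+\mu$. At $z_j^\circ$, the convex function $t\mapsto\mathbb E\ell_{\tau_j}(Y-t)$ therefore has left derivative at most $-\mu$ and right derivative at least $\mu$. Hence

$$\mu\|z'-z^\circ\|_1\le\mathbb E[L(Y,z')-L(Y,z^\circ)]\le\mathbb E[L(Y,z)-L(Y,z^\circ)]\le\|z-z^\circ\|_1.\qquad\square$$

*Proof of Theorem 3.1.* Sufficiency follows by applying (3) to a minimizer.

For necessity, fix $h$ and a nonempty finite list $(x_i,y_i)_{i\le n}$. Write $\zeta(h)=(\psi(h),L(y_1,h(x_1)),\dots,L(y_n,h(x_n)))$ and

$$Z=\{\zeta(h'):h'\text{ non-crossing},\ \psi(h')<\infty\}+\mathbb R_+^{n+1}.$$

This is a nonempty convex subset of $\mathbb R_+^{n+1}$. If $\zeta(h)\notin\overline Z$, some $\lambda=(\lambda_0,\dots,\lambda_n)$ satisfies $\inf_Z\langle\lambda,\cdot\rangle>\langle\lambda,\zeta(h)\rangle$, and necessarily $\lambda\ge0$. Increasing $\lambda$ slightly cannot decrease the left side. After such an increase and a rescaling, we may assume that its entries are positive integers. Repeat each $(x_i,y_i)$ exactly $\lambda_i$ times and take $C=1/\lambda_0$. Then $h$ strictly beats every non-crossing function in (1), a contradiction.

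Thus, for every list and every $\eta>0$, the set of non-crossing $h'$ with $\zeta(h')\le\zeta(h)+\eta$ coordinatewise is nonempty. These sets are compact and have the finite intersection property. A common point satisfies (3).

It remains to truncate $g$. We may assume $t>t_0:=\inf g$. Let $s=(t-t_0)/N$ and $t_k=t_0+ks$. Starting from $h^0=h$, we construct functions $h^k$ with $\psi(h^k)\le\psi(h)$ whose $j$-th gaps satisfy

$$\max(g,t_k)\le g^k\le\max(g,t_k+s/\mu).$$

Gaps are bounded, so we can choose $b$ with $\langle v_j,b\rangle=-t_{k+1}$ such that all other gaps of $h^k+b$ are at least $s$. Apply (3) to $h^k+b$, then subtract $b$ to obtain $h^{k+1}$. Put $z=h^k(x)+b$.

- If $g^k(x)\ge t_{k+1}$, then $z$ is ordered, and Lemma A.1 with $z^\circ=z$ gives $h^{k+1}(x)=h^k(x)$.
- Otherwise, $z^\circ=P_jz$ is ordered, has zero $j$-th gap, and satisfies $\|z-z^\circ\|_1\le s$. The lemma gives $t_{k+1}\le g^{k+1}(x)\le t_{k+1}+s/\mu$, while $g(x)<t_{k+1}$.

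The bounds persist in both cases. Finally, add to $h^N$ a constant orthogonal to $v_j$, so that its value at a fixed input is a multiple of $v_j$. The resulting functions lie in a compact set, and any cluster point as $N\to\infty$ is a suitable $h''$. □

### A.2 Kernels

*Proof of Corollary 3.2.* (i) A nonconstant gap $g$ has $\nabla g(x_0)\ne0$ at some point. Then $\max(g,g(x_0))$ is not differentiable at $x_0$, which contradicts Theorem 3.1.

(ii) Let $x=\sigma/\sqrt d$ with $\sigma$ uniform on $\{\pm1\}^d$. For nonempty $I\subset\{1,\dots,d\}$, put $\chi_I=\prod_{i\in I}\sigma_i$ and $u=\frac1d\sum_{i\in I}\sigma_i$. Then $u=\langle w,x\rangle$ with $\|w\|\le1$. It takes at most $d+1$ values, spaced by $2/d$, along which $\chi_I$ alternates in sign. Linear interpolation gives

$$\chi_I=\text{const}+\sum_ka_k\max(u,t_k),\qquad\sum_k|a_k|\le2d^2.$$

By Theorem 3.1, some $f_I$ with $\|f_I\|_K\le2d^2c$ has $j$-th gap $\chi_I+\text{const}$ on the cube. The reproducing property yields

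$$1=\mathbb E[\chi_I\langle v_j,f_I(x)\rangle]\le2d^2c\,\big\|\mathbb E[\chi_IK_xv_j]\big\|_K.$$

The $\chi_I$ are orthonormal, so Bessel's inequality gives $(2^d-1)/(4d^4c^2)\le\mathbb E\|K_xv_j\|_K^2\le2\kappa$. □

### A.3 Non-crossing

*Proof of Theorem 3.4.* The inequality $\|h(x)-h(x')\|\le c\|K_x-K_{x'}\|_{\rm op}$ holds on $\mathcal F_c$. It is preserved by shifts, projections, averages and limits, so it holds on $\mathcal H_c$. Members of $\mathcal H_c$ are thus continuous and have oscillation at most $2c\sqrt\kappa$. The variance is convex, shift-invariant and, by Fatou's lemma, lower semicontinuous. Hence $\psi^\star$ is a regularizer, and (2) holds.

Fix $j$ and write $P_jz=z+q(z)v_j$. We have $L(y,z)=\sum_l\tau_l(y-z_l)+\sum_l(z_l-y)_+$. Pooling does not increase the second sum, by convexity, so

$$L(y,P_jz)\le L(y,z)-(\tau_{j+1}-\tau_j)\,q(z).\tag{6}$$

Firm nonexpansiveness of projections gives

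$$\|P_jz-P_jz'\|^2\le\|z-z'\|^2-2\,(q(z)-q(z'))^2.$$

Compare a minimizer $\hat h$ with $P_j\circ\hat h\in\mathcal H_c$. The two inequalities force $q\circ\hat h$ to vanish on the sample and to be constant on the atoms of $\nu$. By density and continuity it is constant on $\mathcal X$, hence zero. □

### A.4 Complexity of the hull

We use the Sudakov–Fernique inequality with offsets [16]. If two centered Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(X'_t-X'_{t'})^2$ for all $t,t'$, then $\mathbb E\sup_t(X_t+a_t)\le\mathbb E\sup_t(X'_t+a_t)$ for any deterministic numbers $a_t$.

*Proof of Theorem 4.1.* If $T=0$, all gaps are constant, pooling acts as a shift, and the claim is immediate. Assume $T>0$. Identify functions with their values $h=(h(x_i))_i\in(\mathbb R^p)^n$. For a bounded set $\mathcal S$ in this space, write $Z_{\mathcal S}=\sup_{h\in\mathcal S}\langle\xi,h\rangle$ and $W(\mathcal S)=\mathbb EZ_{\mathcal S}$.

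**Step 1: a bounded model of the hull.** Let $b^0\in\mathbb R^p$ have coordinate sum zero and gaps $\rho_j$, and put $\mathcal U=\{f-\bar f+b^0:f\in\mathcal F\}$. The $j$-th gaps of its members lie in $[0,2\rho_j]$, and $W(\mathcal U)=nG_n(\mathcal F)$. We have

$$\sum_i\|f(x_i)-\bar f\|^2\le n\rho^2/2,\qquad \|b^0\|\le\sum_j\rho_j\sqrt{j(p-j)/p}\le T/\sqrt2.$$

So $\mathcal U$ lies in the ball of radius $r=\sqrt{n/2}\,(\rho+T)$.

For ordered $z$ and $s\ge0$, define the *squeeze of length $s$* by

$$S_j^sz=z-\min\big(s,\tfrac12\langle v_j,z\rangle\big)v_j=P_j(z-sv_j)=\Pi(z-sv_j).\tag{7}$$

The last equality holds because the projection onto the half-space is already ordered. Squeezes are continuous in $(s,z)$, do not increase the norm, and satisfy $S_j^sS_j^{s'}=S_j^{s+s'}$. They act on functions pointwise.

An *expression* is a finite tree whose leaves are elements of $\mathcal U$ and whose other nodes are squeezes or convex combinations. Let $\mathcal A$ be the set of values of expressions. It is convex, its members are ordered at each $x_i$, and it lies in the ball of radius $r$.

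The set $\overline{\mathcal A}+\mathbb R^p$ is closed, convex and shift-invariant. It is also stable under $P_j$. Indeed, let $h\in\overline{\mathcal A}$. If $\langle v_j,b\rangle\ge0$, then $P_j(h+b)=h+b$. Otherwise $b=b'-sv_j$ with $b'\perp v_j$ and $s>0$, and $P_j(h+b)=S_j^sh+b'$. This set therefore contains the restriction of $\mathcal P(\mathcal F)$ to the sample. Centering is a contraction that annihilates constants, so

$$nG_n(\mathcal P(\mathcal F))\le W(\mathcal A).\tag{8}$$

**Step 2: expressions are short on average.** Walk from the root of an expression to a leaf, choosing the children of convex combinations according to their weights. The *duration* of the expression is the expected total length of the squeezes encountered. Put

$$M_j(h)=\max_i\langle v_j,h(x_i)\rangle,\qquad V(h)=\tfrac12\sum_jj(p-j)M_j(h).$$

The function $V$ is convex, nonnegative on $\mathcal A$, and at most $T$ on $\mathcal U$.

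Replacing $s$ by $\min(s,M_j(h)/2)$ does not change $S_j^sh$. When $s\le M_j(h)/2$, the squeeze lowers $M_j$ by $2s$, raises $M_{j\pm1}$ by at most $s$, and leaves the other $M_l$ unchanged. The sequence $j(p-j)/2$ vanishes at $0$ and $p$ and has second difference $-1$. Hence $V(S_j^sh)\le V(h)-s$.

By induction on the tree, using the convexity of $V$ at convex combinations, every $h\in\mathcal A$ has an expression of duration at most $T-V(h)\le T$.

Let $N$ be a power of two and $\sigma=2T/N$. Let $\mathcal A_N$ be the set of values of expressions of duration at most $T$ in which every squeeze has length $\sigma$. By the semigroup property, these sets increase with $N$. Rounding lengths down to multiples of $\sigma$ shows that their union is dense in $\mathcal A$. Thus $W(\mathcal A_N)\uparrow W(\mathcal A)$.

**Step 3: the cost of one squeeze.** Let $\lambda=W(\mathcal A)-W(\mathcal U)\ge0$, which is the quantity to be bounded. For $\mathcal S\subset\mathcal A\times[0,1]$, define

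$$\Phi(\mathcal S)=\mathbb E\sup_{(h,\theta)\in\mathcal S}\big[\langle\xi,h\rangle-\lambda\theta\big],\qquad\mathcal T\mathcal S=\operatorname{conv}\{(S_j^\sigma h,\theta):(h,\theta)\in\mathcal S,\ 0\le j<p\},$$

where $v_0=0$ and $S_0^\sigma$ is the identity. By (7), each $S_j^\sigma$ is a shift followed by the *same* contraction $\Pi$. Sudakov–Fernique, with index $(h,\theta,j)$, gives

$$\begin{aligned}\Phi(\mathcal T\mathcal S)&\le\mathbb E\sup_{(h,\theta),\,j}\big[\langle\xi,h-\sigma v_j\rangle-\lambda\theta\big]\\&=\Phi(\mathcal S)+\sigma\,\mathbb E\max_{0\le j<p}\Big\langle-\sum_i\xi_i,v_j\Big\rangle\le\Phi(\mathcal S)+2\sigma\sqrt{n\log p}.\end{aligned}\tag{9}$$

The last step bounds the maximum of $p$ centered Gaussian variables of variance at most $2n$.

**Step 4: cutting long branches.** Let $\mathcal S_0=\operatorname{conv}\big((\mathcal U\times\{0\})\cup(\mathcal A\times\{1\})\big)$. The variables $Z_{\mathcal U}$ and $Z_{\mathcal A}-\lambda$ both have mean $W(\mathcal U)$. Both are $r$-Lipschitz in $\xi$, so their variances are at most $r^2$ by the Gaussian Poincaré inequality. Consequently,

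$$\Phi(\mathcal S_0)=\mathbb E\max(Z_{\mathcal U},Z_{\mathcal A}-\lambda)=W(\mathcal U)+\tfrac12\mathbb E|Z_{\mathcal U}-Z_{\mathcal A}+\lambda|\le W(\mathcal U)+r.\tag{10}$$

Take $h\in\mathcal A_N$ with an expression as in Step 2. On each path from the root, cut immediately below the $N$-th squeeze, if there is one. Replace the removed subtree by its value, which lies in $\mathcal A$, and label this new leaf $1$. Label the remaining original leaves $0$.

The expected label $\theta$ is the probability that the random walk meets at least $N$ squeezes. By Markov's inequality, $\theta\le T/(N\sigma)=1/2$. The cut tree has at most $N$ squeezes on each path. Since the sets $\mathcal T^k\mathcal S_0$ are convex and increasing, induction on this tree gives $(h,\theta)\in\mathcal T^N\mathcal S_0$. By (9) and (10),

$$W(\mathcal A_N)-\lambda/2\le\Phi(\mathcal T^N\mathcal S_0)\le W(\mathcal U)+r+4T\sqrt{n\log p}.$$

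Letting $N\to\infty$ gives $\lambda/2\le r+4T\sqrt{n\log p}$. Since $\sqrt2\le2\sqrt{\log p}$,

$$\lambda\le\sqrt{2n}\,(\rho+T)+8T\sqrt{n\log p}\le\sqrt n\,\big(2\rho+10T\sqrt{\log p}\big).$$

Together with (8), this proves the theorem. □

### A.5 Generalization and quantile deviation

Let $\mathcal B$ be the set of $h\in\mathcal H_c$ with values in $[-m,m]^p$. The reproducing property and Jensen's inequality give $G_n(\mathcal F_c)\le c\sqrt{\kappa/n}$. On $\mathcal B$, undoing the centering costs at most $\frac mn\mathbb E\|\sum_i\xi_i\|_1\le pm/\sqrt n$. By Theorem 4.1, the uncentered Gaussian complexity of $\mathcal B$ is therefore at most $\Lambda/\sqrt{2\pi n}$.

Let $\phi(y,z)$ be $\beta$-Lipschitz in $z$, with values in an interval of length $H$ on $[-a,a]\times[-m,m]^p$. We apply symmetrization and McDiarmid's inequality [3], bound Rademacher averages by $\sqrt{\pi/2}$ times Gaussian ones, and remove $\phi$ by Sudakov–Fernique. With probability at least $1-\delta/2$, this gives

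$$\sup_{h\in\mathcal B}\Big[\mathbb E\phi(Y,h(X))-\frac1n\sum_i\phi(Y_i,h(X_i))\Big]\le\frac{\beta\Lambda}{\sqrt n}+H\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{11}$$

*Proof of Theorem 4.2.* If $h\in\mathcal H_c$ satisfies (2), each $h_j$ is at most $a$ at some sample point and at least $-a$ at some sample point. Its oscillation is at most $2c\sqrt\kappa$, so $h\in\mathcal B$. In particular, $\hat h\in\mathcal B$.

The infimum of $R$ can also be restricted to $\mathcal B$, because a coordinate lying entirely above $a$ or below $-a$ is improved by a shift. Since $0\le\psi^\star\le2c^2\kappa$ on $\mathcal H_c$, we have $\hat R_n(\hat h)\le\hat R_n(h)+2c^2\kappa/(Cn)$ for all $h\in\mathcal B$. Applying (11) to $\pm L$, with $\beta=\sqrt p$ and $H=p(a+m)$, proves (4).

For (5), we use the ramps $\Gamma^+(r)=\operatorname{proj}_{[0,1]}(1-r/\epsilon)$ and $\Gamma^-(r)=\operatorname{proj}_{[0,1]}(-r/\epsilon)$, as in [14, 15]. They satisfy

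$$\ell_\tau(r-\epsilon)-\ell_\tau(r)=\epsilon(\Gamma^+(r)-\tau),\qquad\ell_\tau(r+\epsilon)-\ell_\tau(r)=\epsilon(\tau-\Gamma^-(r)).$$

If no shift lowers $\hat R_n(h)$ by more than $\eta$, the residuals $r_i=Y_i-h_j(X_i)$ therefore satisfy

$$\frac1n\sum_i\Gamma^-(r_i)-\frac\eta\epsilon\le\tau_j\le\frac1n\sum_i\Gamma^+(r_i)+\frac\eta\epsilon.\tag{12}$$

For $\hat h$, this holds with $\eta=0$. Apply (11) to $\Gamma^-(y-z_j)$ and $-\Gamma^+(y-z_j)$, with $\beta=1/\epsilon$ and $H=1$. The inequalities $\mathbf 1_{r\le-\epsilon}\le\Gamma^-(r)$ and $\Gamma^+(r)\le\mathbf 1_{r<\epsilon}$ then yield (5). □

*Proof of Proposition 5.2.* We first check that cyclic application of $P_1,\dots,P_{p-1}$ converges to $\Pi$. In terms of the partial sums $Q_l=z_1+\dots+z_l$, with $Q_0=0$, the map $P_j$ replaces $Q_j$ by $\min(Q_j,(Q_{j-1}+Q_{j+1})/2)$. The iterates decrease, stay above the greatest convex minorant of $Q$, and have a convex limit. The limit is thus that minorant, whose increments are $\Pi z$ [13]. It follows that $\Pi$ preserves $\mathcal H_c$ and $\mathcal B$ and, by (6), does not increase the loss.

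The initial empirical risk is at most $\hat R_n(0)\le pa$, and every pass but the last lowers it by more than $\eta$. This bounds the number of passes. Each function entering step 2 satisfies (2), so the output lies in $\mathcal B$. Its empirical risk is at most the minimum over $\mathcal F_c+\mathbb R^p$, and it satisfies (12). The preceding proof now applies. □

### A.6 Hardness

*Proof of Theorem 5.1.* **From risk minimization to a two-sample statistic.** Given inputs $x_1,\dots,x_n$ and $x_1',\dots,x_n'$, let

$$D=\sup_{h\in\mathcal H^{(d)}}\frac1n\sum_i\langle v_j,h(x_i)-h(x_i')\rangle.$$

Define two laws on $\{0,2A,\dots,2Ap\}$ by $\mathbb P_\pm(Y<2Al)=\tau_l\mp\mu\,(v_j)_l$ for $1\le l\le p$. By the choice of $\mu$, these numbers are nondecreasing in $l$ and lie in $[0,1]$.

Inside the box $\prod_l[2A(l-1),2Al]$, the convex function $z\mapsto\mathbb E_\pm L(Y,z)$ has gradient $\mp\mu v_j$. Hence $\mathbb E_\pm L(Y,z)\ge c_\pm\mp\mu\langle v_j,z\rangle$ for explicit constants $c_\pm$, with equality on the box.

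The probabilities are rational, so both laws are empirical laws of the same fixed number of responses. Attach the first set of responses to each $x_i$ and the second to each $x'_i$. Any member of the class can be shifted into the box without changing the sum that defines $D$. The minimal empirical risk is therefore $(c_++c_--\mu D)/2$, and $D$ can be approximated in polynomial time.

**From the statistic to CLWE.** For each pair $(U,\Theta)$, put $x=U/\sqrt d$. Replace $x$ by $0$ if it falls outside the unit ball, an event of probability $e^{-\Omega(d)}$. Assign $x$ to the first group with probability $(1-\cos2\pi\Theta)/2$, and to the second otherwise. Keep the first $n=A^2d^4$ points of each group. With high probability, this takes $O(n)$ pairs.

Under the null hypothesis, the two groups have the same law. We may restrict the supremum to members with $h(0)=0$, whose coordinates are bounded by $A$. Symmetrization and (b), used as in Appendix A.5, give $\mathbb ED=O(A/\sqrt n)=O(d^{-2})$. Also $D\ge0$, so Markov's inequality gives $D=O_{\mathbb P}(d^{-2})$.

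Under the alternative, put $\omega=4\pi\sqrt d$. In the two groups, $u=\langle w,U\rangle$ has densities proportional to $e^{-\pi u^2}(1\mp e^{-\pi/4}\cos\omega u)$, with normalizing constants $1+O(e^{-4\pi d})$. Two integrations by parts and the Riemann–Lebesgue lemma give

$$\int_0^\infty ue^{-\pi u^2}\cos(\omega u)\,du=-(1+o(1))\,\omega^{-2}.$$

For large $d$, the mean of $\langle w,x\rangle_+$ is thus larger in the first group by at least $c_0d^{-3/2}$, for an absolute constant $c_0>0$. By (a) and Theorem 3.1, this bounded function is the $j$-th gap of a member of the class. Hence $D\ge c_0d^{-3/2}-O_{\mathbb P}(d^{-2})$.

Computing $D$ within $d^{-2}$ and comparing it with $d^{-7/4}$ distinguishes the two hypotheses with probability tending to one. □
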